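# The number of latent classes of a typical distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many product distributions must be mixed to obtain a uniformly random distribution of $n$ binary variables. This number is the non-negative rank of a random $2\times\cdots\times2$ tensor. It was known to lie between the parameter count $2^n/(n+1)$ and the worst case $2^{n-1}$. We show that it has order
$$\frac{2^n\,\log\log\log n}{\log n\,\log\log n}.$$
We also find the order of the number of components needed to reach any sufficiently small Kullback–Leibler divergence. It follows that mixtures need $n^{1-o(1)}$ times as many parameters as restricted Boltzmann machines on almost all of the probability simplex.

## 1 Introduction

The latent class model, or naive Bayes model, explains the dependence among observed variables by one hidden variable. With enough hidden states it represents every distribution, and for this reason it is used as a general-purpose density estimator [4]. A basic question about such a model is how large it has to be.

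Let $\mathcal M_{n,k}$ be the set of mixtures of $k$ product distributions on $\{0,1\}^n$. The least $k$ with $p\in\mathcal M_{n,k}$ is the *non-negative rank* $\operatorname{rank}_+(p)$: the least number of non-negative rank one tensors that sum to $p$ [5]. Two sizes of the model are understood.

1. For large $n$, the model has the dimension of the simplex exactly when $k\ge 2^n/(n+1)$ [2].
2. The model is the whole simplex exactly when $k\geq 2^{n-1}$ [6].

Between these sizes, both the model and its complement have positive volume. So there is no generic non-negative rank (see also [13]), and the question is which ranks account for most of the simplex.

To our knowledge, nothing better than the two bounds above was known. The worst case comes from special distributions such as parity. Montúfar and Morton [7] exclude regions of the simplex from the model by counting *strong modes*, states more probable than all their neighbours together. However, a random distribution has only one strong mode in expectation.

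Our main result closes the gap. Throughout, $p$ is drawn uniformly from the simplex, logarithms are natural, and *with high probability* means with probability tending to one as $n\to\infty$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, with high probability,*
$$c\,\kappa_n\le\operatorname{rank}_+(p)\le C\,\kappa_n,\qquad\text{where}\quad \kappa_n=\frac{2^n\,\log\log\log n}{\log n\,\log\log n}.$$

In other words, the relative volume of $\mathcal M_{n,k}$ tends to zero for $k<c\kappa_n$ and to one for $k\ge C\kappa_n$.

In learning, one usually asks only for a good approximation. Let $k_\varepsilon(p)$ be the least $k$ such that some $q\in\mathcal M_{n,k}$ has Kullback–Leibler divergence $D(p\|q)\le\varepsilon$. The worst-case bound of [10] gives small $\varepsilon$ only when $k$ has order $2^n$. Expected divergences were computed in [8] for simpler models, such as independence and partition models. We obtain the following trade-off, whose case $\varepsilon=0$ is Theorem 1.1.

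**Theorem 1.2.** *There are absolute constants $\varepsilon_0,c,C>0$ such that, for every sequence $\varepsilon=\varepsilon(n)\in[0,\varepsilon_0]$, with high probability,*
$$c\;\le\;k_\varepsilon(p)\Big/\left(\frac{2^n}{\log n\,\log\log n}\,\log\min\Big\{\frac1\varepsilon,\ \log\log n\Big\}\right)\;\le\;C .$$

Thus the error decays exponentially in the number of components until it is about $1/\log\log n$. A further constant factor in size then makes it zero.

We can compare this with products of mixtures. A restricted Boltzmann machine with $O(2^n\log n/n)$ hidden units approximates every distribution on $\{0,1\}^n$ arbitrarily well [9]. Separations between the two models were known for specially constructed targets [7]. Theorem 1.2 gives one for almost all targets.

**Corollary 1.3.** *With high probability, a mixture of products within divergence $\varepsilon_0$ of $p$ has $\Omega\big(n2^n/(\log n\log\log n)\big)$ parameters. A restricted Boltzmann machine with $O(2^n\log n)$ parameters approximates $p$ arbitrarily well.*

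The closest earlier result concerns Boolean functions. The shortest disjunctive normal form of a random Boolean function has order $2^n/(\log n\log\log n)$ terms, by work of Glagolev, Korshunov, Kuznetsov, Andreev and Pippenger; see [11]. This is the origin of the denominator of $\kappa_n$, but it implies neither of our bounds. A mixture component has $n+1$ real parameters and may have full support. Overlapping components add up, and $2^n$ real numbers must be matched exactly.

We use three known techniques: Maurey's sampling argument [12], the semi-random packing method of Rödl [14], which was applied to subcubes in [11], and the placement of rank one tensors on a Hamming code, familiar from dimension computations [1, 3].

Section 2 proves the lower bound. Section 3 develops a packing lemma. We use it for approximate decompositions in Section 4 and for exact decompositions in Section 5. Section 6 lists what remains open.

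**Notation.** We take $n$ sufficiently large and write
$$N=2^n,\qquad L=\log n,\qquad \ell=\log\log n,\qquad K=L\ell,$$
so that $\kappa_n=N\log\ell/K$. A tensor is a function on $\{0,1\}^n$, and $\|\cdot\|$ is the sum of the absolute values of its entries. We let $P$ have independent exponential entries of mean one, so that $p=P/\|P\|$ is uniform on the simplex.

Every non-zero non-negative rank one tensor has the form
$$q(y\oplus 1_S)=h\prod_{i\in S}a_i,\qquad S\subseteq[n], \tag{1}$$
with a *centre* $y\in\{0,1\}^n$, a *height* $h>0$ and *ratios* $a_i\in[0,1]$. Here $\oplus$ is addition modulo two. We have $\|q\|=h\prod_i(1+a_i)$. Indicator functions of subcubes, including single points, have rank one.

## 2 The lower bound

We show that, at moderate precision, an average component can be described with $O(K)$ bits. A counting argument then gives the bound.

Let $\Lambda_0$ be a sufficiently large absolute constant. Fix $\Lambda$ with $\Lambda_0\le\Lambda\le\log\ell$, and put
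$$T=6\Lambda,\qquad \gamma_0=2^{1-\Lambda/4},\qquad \tau=T\gamma_0,\qquad \operatorname{top}(q)=\sum_{x:\,q(x)>T}q(x).$$

### 2.1 Sketching one component

Let $q$ be as in (1). We choose a set $W$ of *weak* coordinates and numbers $\gamma,\pi,s_0$ according to three cases.

**(a)** If $h\le\tau$, take $W=[n]$, $\gamma=1$, $\pi=h/\tau$ and $s_0=0$.

**(b)** If $h>\tau$ and $\sum_{i:\,a_i\le1/2}a_i\ge\Lambda$, sort the ratios increasingly. Let $W$ be the shortest initial segment whose ratios sum to at least $\Lambda$. Take $\gamma=\pi=\max_{i\in W}a_i\le 1/2$ and $s_0=\Lambda/4$.

**(c)** Otherwise, take $\gamma=\gamma_0$, $W=\{i:a_i\le\gamma_0\}$, $\pi=1$ and $s_0=0$.

In every case $a_i\le\gamma$ on $W$ and $a_i\ge\gamma$ off $W$. In cases (b) and (c) we have $\sum_{i\in W}a_i\le\Lambda+1$.

Form $W'\subseteq W$ by including each $i$ independently with probability $a_i/\gamma$. Let $\xi$ be an independent Bernoulli variable of mean $\pi$. Write $f(S)=q(y\oplus1_{S\setminus W})$. The *sketch* of $q$ is the random tensor
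$$\tilde q(y\oplus1_S)=\begin{cases}\dfrac{\xi}{\pi}\,f(S)\,\gamma^{|S\cap W|}&\text{if } f(S)\le T,\ \ S\cap W\subseteq W',\ \ |S\cap W|\ge s_0,\\[4pt] 0&\text{otherwise.}\end{cases}$$
If $\xi=1$, the coordinates in $W'\cup([n]\setminus W)$ are called *active*. If $\xi=0$, none are active.

**Lemma 2.1.** *The sketch has the following properties.*

1. *We have $\mathbb E\tilde q\le q$ entrywise, and $\|q-\mathbb E\tilde q\|\le e^{\Lambda+1}\operatorname{top}(q)+e^{-\Lambda/12}\|q\|$.*
2. *Each entry of $\tilde q$ is either non-random or takes values in $[0,\tau]$.*
3. *The expected number of active coordinates is at most $2\log_2(1+\|q\|/\tau)+\Lambda/\gamma_0$.*

*Proof.* (1) By independence, $\mathbb E\tilde q$ equals $q$ at the sets $S$ with $f(S)\le T$ and $|S\cap W|\ge s_0$, and vanishes elsewhere. Nothing is lost in case (a). In the other cases, the sets with $f(S)>T$ carry mass at most
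$$\operatorname{top}(q)\prod_{i\in W}(1+a_i)\le e^{\Lambda+1}\operatorname{top}(q).$$
The condition on $|S\cap W|$ matters only in case (b). Under the product distribution $q/\|q\|$, the variable $|S\cap W|$ is a sum of independent Bernoulli variables. Its mean is $\sum_{i\in W}a_i/(1+a_i)\ge2\Lambda/3$. By the Chernoff bound, it is below $\Lambda/4$ with probability at most $e^{-\Lambda/12}$.

(2) In case (a), the non-zero entries equal $h/\pi=\tau$. In case (b), they are at most $T\gamma^{\Lambda/4-1}\le\tau$. In case (c), the entries with $S\cap W=\emptyset$ are non-random, and the others are at most $T\gamma_0=\tau$.

(3) The expected number is $\pi\sum_i\min\{1,a_i/\gamma\}$. Since $a\le\log_2(1+a)$ on $[0,1]$, we have $\sum_ia_i\le\log_2(\|q\|/h)$. In case (a), concavity bounds the expected number by
$$\frac h\tau\log_2\Big(1+\frac{\|q\|}h\Big)\le\log_2\Big(1+\frac{\|q\|}\tau\Big).$$
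In case (b) it is at most $\sum_ia_i$. In case (c), separating the ratios above and below $1/2$ bounds it by $2\sum_ia_i+\Lambda/\gamma_0$. As $h>\tau$ in these two cases, the claim follows. ∎

### 2.2 Counting sketches

**Proposition 2.2.** *Let $k=\lfloor\Lambda N/(2000K)\rfloor$. With high probability, no tensor $Q$ of non-negative rank at most $k$ satisfies $\|P-Q\|\le e^{-2\Lambda}N$.*

*Proof.* We have $\mathbb E(P_x-T/2)_+=e^{-3\Lambda}$ and $e^{-2\Lambda}\ge\ell^{-2}$. So Chebyshev's inequality gives, with high probability,
$$\|P\|\le\tfrac32N,\qquad \sum_x(P_x-T/2)_+\le e^{-2\Lambda}N. \tag{2}$$

Suppose that (2) holds and that $Q=q_1+\dots+q_k$ satisfies $\|P-Q\|\le e^{-2\Lambda}N$. We allow zero terms, whose sketch is zero. Then $\|Q\|\le2N$ and
$$\sum_\alpha\operatorname{top}(q_\alpha)\le\operatorname{top}(Q)\le2\sum_x(Q_x-T/2)_+\le4e^{-2\Lambda}N .$$

Round every height down to an integer power of $1+1/n$, and every ratio down to a multiple of $n^{-2}$. This only decreases entries, so the last two bounds persist. It removes at most a fraction $2/n$ of the mass.

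Sketch the rounded components independently, and let $\tilde Q$ be the sum of the sketches. By Lemma 2.1(1) and (2), the variance of $\tilde Q_x$ is at most $\tau Q_x$. The Cauchy–Schwarz inequality gives
$$\mathbb E\|\tilde Q-\mathbb E\tilde Q\|\le\sum_x\sqrt{\tau Q_x}\le\sqrt{2\tau}\,N=\sqrt{24\Lambda}\;2^{-\Lambda/8}N .$$
Adding all the errors, for $\Lambda_0$ large we obtain
$$\mathbb E\|P-\tilde Q\|\le\Big(e^{-2\Lambda}+\frac4n+4e^{1-\Lambda}+2e^{-\Lambda/12}+\sqrt{2\tau}\Big)N\le\tfrac13e^{-\Lambda/13}N .$$

By Lemma 2.1(3) and Jensen's inequality, the expected total number of active coordinates is at most
$$2k\log_2\Big(1+\frac{2N}{k\tau}\Big)+\frac{k\Lambda}{\gamma_0}\le5k\ell .$$
Here we used $N/k=O(K)$, $1/\tau\le\ell$ and $\Lambda/\gamma_0\le\ell$. By Markov's inequality, some outcome $\tilde Q$ has at most $15k\ell$ active coordinates and satisfies $\|P-\tilde Q\|\le e^{-\Lambda/13}N$.

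We now count all sums of $k$ sketches that can arise in this way. Such a sum is determined by three kinds of data.

- The centres, listed in lexicographic order. There are at most $\binom{N+k}{k}\le4^N$ choices.
- For each component: its case, $\xi$, $\gamma$, its number of active coordinates, and its height. The height is not needed in case (a). Otherwise it lies in $(\tau,2N]$ and takes $O(n^2)$ values. This gives at most $n^6$ choices per component.
- For each active coordinate: its index, its ratio, and whether it is weak. This gives at most $n^4$ choices per active coordinate.

The total is at most $4^Nn^{6k+60k\ell}\le4^Ne^{66kK}$.

The density of $P$ is at most one. A ball of radius $\eta N$ in the norm $\|\cdot\|$ has volume $(2\eta N)^N/N!\le(2e\eta)^N$. Therefore the probability that (2) holds and $Q$ exists is at most
$$\Big(8e\cdot\exp\Big(\frac{66\Lambda}{2000}-\frac\Lambda{13}\Big)\Big)^N\le2^{-N}.\qquad∎$$

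*Proof of the lower bound in Theorem 1.2.* Put $\varepsilon_0=e^{-5\Lambda_0}$ and $\Lambda=\frac15\log\min\{1/\varepsilon,\ell\}$. Then $\Lambda_0\le\Lambda\le\log\ell$ and $\varepsilon\le e^{-5\Lambda}$.

If $D(p\|q)\le\varepsilon$, Pinsker's inequality gives $\|p-q\|\le\sqrt2\,e^{-5\Lambda/2}$. Under (2), the tensor $Q=\|P\|q$ then satisfies $\|P-Q\|\le e^{-2\Lambda}N$. By Proposition 2.2, with high probability $k_\varepsilon(p)\ge\Lambda N/(2000K)$. ∎

## 3 Packing patterns in the cube

Our upper bounds select components in many small rounds. Each round uses a new block of coordinates, which keeps the entries it inspects exactly independent.

Consider a random array $(\sigma_x)_{x\in\{0,1\}^n}$ of *states* in some measurable space. We say that it has *depth $t$* if

- all its entries have the same law, and
- the $2^{n-t}$ subarrays obtained by fixing $x_{t+1},\dots,x_n$ are independent.

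The tensor $P$ has depth zero. Applying a fixed function to every entry preserves depth.

A *pattern* of dimension $g\ge1$ assigns a set of states $A_z$ to each $z\in\{0,1\}^g$. The *cost* of $z$ is $c_z=-\log\Pr(\sigma_x\in A_z)$. The pattern is *affordable* if $2^g\le n^{1/20}$ and
$$\sum_{z\in F}c_z\le\frac{jL}{20}\qquad\text{for every face $F$ of $\{0,1\}^g$ of dimension $j\ge1$.} \tag{3}$$

An *embedding* is a map $\varphi(z)=y\oplus z_1e_{i_1}\oplus\dots\oplus z_ge_{i_g}$, where the $e_i$ are unit vectors and the directions $i_1,\dots,i_g$ are distinct. It is a *copy* of the pattern if $\sigma_{\varphi(z)}\in A_z$ for all $z$. Given copies with disjoint images, the *role* of a point $x$ is the $z$ with $x=\varphi(z)$ for one of the copies, or "none". Put $b=\lfloor\sqrt n\rfloor$.

**Lemma 3.1.** *Take an array of depth $t\le n-b$ and an affordable pattern. There is a random family of copies with disjoint images, of expected size at least $n^{-1/5}N$, such that the array of states together with roles has depth $t+b$.*

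*Proof.* A *fibre* is a subcube in which only the coordinates $t+1,\dots,t+b$ vary. The states in a fibre are independent and identically distributed. We apply the following rule in every fibre, with independent auxiliary randomness.

A fibre contains $2^b(b)_g$ embeddings, where $(b)_g=b(b-1)\cdots(b-g+1)$. Each is a copy with probability $\Pi=\exp(-\sum_zc_z)\ge n^{-g/20}$. Mark the embeddings independently with probability
$$\mu=\frac{2n^{-1/5}}{(b)_g\,\Pi}\le1 .$$
The expected number of marked copies in the fibre is $2n^{-1/5}2^b$. Keep a marked copy if its image meets the image of no other marked copy.

Condition on $\varphi$ being a marked copy. Let $\psi\ne\varphi$ be an embedding whose image meets that of $\varphi$. Then $F=\psi^{-1}(\operatorname{im}\varphi)$ is a face, whose dimension $j$ is the number of shared directions. The conditioning does not affect the states outside $\operatorname{im}\varphi$. Hence $\psi$ is a marked copy with conditional probability at most
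$$\mu\,\Pi\exp\Big(\sum_{z\in F}c_z\Big)\le\mu\,\Pi\,n^{(j+1)/20}.$$
For $j=0$ we applied (3) to an edge containing $F$.

To specify $\psi$, we choose a common point and its preimage, then the positions and values of the shared directions, and then the other directions. So the number of such $\psi$ is at most
$$4^gg^{2j}(b)_{g-j}\le4^g(b)_g\,(2g^2/b)^j.$$
Therefore $\varphi$ is discarded with conditional probability at most
$$2n^{-1/5}\,4^g\,n^{1/20}\sum_{j\ge0}\Big(\frac{2g^2n^{1/20}}b\Big)^j\le4n^{-1/20}\le\frac12 .$$
This gives the expected size.

All fibres have the same law, and the rule is invariant under translations of a fibre. So all pairs of a state and a role have the same law. The subarrays obtained by fixing $x_{t+b+1},\dots,x_n$ depend on disjoint sets of old subarrays and marks, so they are independent. ∎

We call one application of Lemma 3.1 a *round*. We use rounds to delete points from a random set $B$ that is recorded in the states. Its *density* $\rho=\Pr(x\in B)$ is a non-random number, so the next pattern may depend on it. We need two observations.

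First, if each copy deletes at least one point, then each round lowers the density by at least $n^{-1/5}$. So there are at most $n^{1/5}$ rounds, and they raise the depth by at most $n^{7/10}$.

Second, suppose that in a round starting at density $\rho$, each copy deletes at least $\omega/\log(e/\rho)$ points. If the successive densities are $\rho_0>\rho_1>\cdots$, the expected total number of copies is at most
$$\frac N\omega\sum_i(\rho_i-\rho_{i+1})\log\frac e{\rho_i}\le\frac N\omega\int_0^1\log\frac e\rho\,d\rho=\frac{2N}\omega. \tag{4}$$

The next result is a version, for disjoint subcubes, of the known upper bound for disjunctive normal forms [11].

**Proposition 3.2.** *If the indicator $1_B$ of a random set has depth $t\le n/2$, then $\mathbb E\operatorname{rank}_+(1_B)\le81N/K$.*

*Proof.* We partition $B$ into subcubes. While the density $\rho$ of the remaining set exceeds $1/K$, let $d$ be the largest integer with $2^d\log(e/\rho)\le K/20$. Since $\log(e/\rho)\le2\ell$, we have $2^d\ge L/80$, and hence $d\ge\ell$.

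Use the $d$-dimensional pattern that requires every point to lie in the remaining set. The sequence $2^j/j$ is non-decreasing, so for $1\le j\le d$,
$$2^j\log\frac1\rho\le\frac jd\cdot\frac K{20}\le\frac{jL}{20}.$$
Also $2^d\le K\le n^{1/20}$, so the pattern is affordable. Run a round and delete the selected subcubes.

By (4) with $\omega=K/40$, the expected number of subcubes selected in all rounds is at most $80N/K$. At most $N/K$ points remain in expectation, and we take them one at a time. ∎

**Corollary 3.3.** *Let $Z$ have independent, identically distributed entries in the non-negative integers. For every integer $J\geq 1$,*
$$\mathbb E\operatorname{rank}_+(Z)\le81JN/K+N\Pr(Z_x\ge2^J).$$

*Proof.* Apply Proposition 3.2 to each of the $J$ lowest binary digits. What remains is non-negative and supported on $\{x:Z_x\ge2^J\}$. ∎

The following lemma turns bounds in expectation into bounds with high probability.

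**Lemma 3.4.** *Let $X$ and $X'$ be tensors on $n$ and $n'=\lceil n/2\rceil$ bits, with independent non-negative entries of a common law. The law may depend on $n$. With high probability,*
$$\operatorname{rank}_+(X)\le2^{n-n'}\,\mathbb E\operatorname{rank}_+(X')+N/n.$$

*Proof.* The tensor $X$ consists of $2^{n-n'}$ independent slices distributed as $X'$. Its non-negative rank is at most the sum of theirs. This sum has variance at most $2^{n+n'}=o(N^2/n^2)$, so Chebyshev's inequality applies. ∎

Replacing $n$ by $n'$ changes $K$ and $\log\ell$ only by factors $1+o(1)$.

## 4 Approximate decompositions

When the permitted error is at least $1/\ell$, it suffices to quantize the entries.

*Proof of the upper bound in Theorem 1.2 for $\varepsilon\ge1/\ell$.* Put $\eta=\varepsilon/4$. Let $J$ be the least integer with $H:=\eta(2^J-1)\ge12/\varepsilon$, so that $J=O(\log(1/\varepsilon))$. Define
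$$Q_x=\eta\min\{\lceil P_x/\eta\rceil,\ 2^J-1\},\qquad q=Q/\|Q\|.$$
By Corollary 3.3 and Lemma 3.4, with high probability $\operatorname{rank}_+(q)=O(N\log(1/\varepsilon)/K)$.

The inequality $s\log(s/t)-s+t\ge0$, with $s=\|P\|$ and $t=\|Q\|$, gives
$$\|P\|\,D(p\|q)\le\sum_x\Big(P_x\log\frac{P_x}{Q_x}-P_x+Q_x\Big).$$
If $P_x\le H$, then $P_x\le Q_x\le P_x+\eta$, and the summand is at most $\eta$. Otherwise $Q_x=H$, and the summand is at most $P_x^2/H$.

With high probability, $\sum_xP_x^2\le3N$ and $\|P\|\ge N/2$. Then $D(p\|q)\le2(\eta+3/H)\le\varepsilon$. ∎

## 5 Exact decompositions

We decompose $P$ in three stages. Subcubes remove the first $O(\log\ell)$ binary digits of the entries. A more efficient kind of component removes the next $O(\ell)$ digits. Finally, a fixed point argument absorbs the remainder exactly. Only the first stage costs more than $O(N/K)$ components.

### 5.1 Shrinking the remainder

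**Proposition 5.1.** *There are a number $0<M\le L^{-13}$ and a random decomposition $P=Q+R$ into non-negative tensors, such that $\mathbb E\operatorname{rank}_+(Q)=O(\kappa_n)$ and*
$$\frac M2\min\{P_x,1\}\le R_x\le M\qquad\text{for all }x. \tag{5}$$

*Proof.* Write $\bar P_x=\min\{P_x,1\}$ and $m=\lceil\ell^2\rceil$. We maintain a decomposition
$$P=Q+R+1_G$$
satisfying (5), while decreasing $M$. The set $G$ is a reserve that supplies the large entries of later components.

**The leading digits.** Start with $M=m^{-10}$ and $G=\{x:P_x>2\}$. Let $Z_x$ be the least non-negative integer such that
$$R_x:=P_x-1_G(x)-Z_xM/2\le M,$$
and put $Q=ZM/2$. If $Z_x>0$, then $R_x>M/2$. If $Z_x=0$, then $x\notin G$ and $R_x=P_x$. So (5) holds.

Let $J$ be the least integer with $2^{J-1}M\ge\log K$. Then $J=O(\log\ell)$ and $\Pr(Z_x\ge2^J)\le1/K$. Corollary 3.3 gives $\mathbb E\operatorname{rank}_+(Q)=O(\kappa_n)$.

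**One pass.** A *pass* is a sequence of rounds that replaces $M$ by $3M/4$. Assume for now that $G$ always has density at least $1/10$ and that the depth stays below $n/2$. We verify both at the end.

Put $a=M/4$ and $B_0=\{x:R_x>3M/4\}$, and start with $B=B_0$. We will subtract $a$ at each point of $B_0$. The components we use are
$$\varphi(z,w)\longmapsto a^{|w|},\qquad(z,w)\in\{0,1\}^d\times\{0,1\}^m, \tag{6}$$
extended by zero, where $\varphi$ is an embedding and $|w|$ is the Hamming weight. These have the form (1), with height one and ratios in $\{1,a,0\}$.

The points with $|w|=s$ form *layer $s$*. For $s\ge2$, let $\nu_s(x)$ count the components of the current pass that have $x$ in layer $s$. The state of $x$ consists of $P_x$, $R_x$, these counters, and its membership in $B$ and $G$.

While the density $\rho$ of $B$ exceeds $1/(mL)$, let $d$ be the largest integer with $2^d\log(e/\rho)\le L/140$. We have $d\geq0$ because $\log(e/\rho)=O(\ell)$. Run a round with the following pattern:

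- a point in layer $0$ must lie in $G$;
- a point in layer $1$ must lie in $B$;
- a point $x$ in layer $s\ge2$ must have $P_x\ge m^{-2s}$ and $\nu_s(x)<m^{3s}$.

For each selected copy, add (6) to $Q$, delete its layer $0$ from $G$, delete its layer $1$ from $B$, and update the counters.

**The pattern is affordable.** Layer $s$ of a component is $\binom ms/m$ times as large as its layer $1$. Within a pass, the first layers are disjoint. Hence $\sum_x\nu_s(x)\le m^sN$. As all states have the same law, $\mathbb E\nu_s(x)\le m^s$.

By Markov's inequality and $\Pr(P_x<t)\le t$, the requirement for layer $s\geq 2$ fails with probability at most $2m^{-2s}$. Its cost is therefore at most $4m^{-2s}$. All layers $s\ge2$ together cost at most
$$2^d\sum_{s\ge2}m^s\cdot4m^{-2s}\le2^d.$$

A face of dimension $j\ge1$ has at most $2^d(1+j)$ points in layers $0$ and $1$. Each of these costs at most $3\log(e/\rho)$. So the face costs at most
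$$2^d\big(3(1+j)\log(e/\rho)+1\big)\le7j\,2^d\log(e/\rho)\le jL/20.$$
Finally, $2^{d+m}\le L\,2^{\ell^2+1}\le n^{1/20}$.

**The end of the pass.** Once $\rho\le1/(mL)$, add to $Q$ a point mass of size $a$ at each remaining point of $B$. By (4) with $\omega=mL/280$, the pass uses at most $561N/(mL)$ components in expectation.

To restore $P=Q+R+1_G$, we replace $R$ by
$$R'_x=R_x-a1_{B_0}(x)-\sum_{s\ge2}\nu_s(x)a^s.$$
A counter rises by at most one per round, so $\nu_s(x)\le m^{3s}$. It is zero unless $\bar P_x\ge m^{-2s}$. Thus $\nu_s(x)\le m^{5s}\bar P_x$. Since $M\le m^{-10}$,
$$\sum_{s\ge2}\nu_s(x)a^s\le\bar P_x\sum_{s\ge2}(m^5a)^s\le2m^{10}a^2\bar P_x\le\frac M8\bar P_x.$$

The quantity $R_x-a1_{B_0}(x)$ lies between $M\bar P_x/2$ and $3M/4$. Hence $3M\bar P_x/8\le R'_x\le3M/4$. This is (5) with $3M/4$ in place of $M$.

**All passes.** After $O(\ell)$ passes we have $M\le L^{-13}$. The depth is then $O(\ell n^{7/10})<n/2$. Each pass deletes at most $N/m$ points from $G$, so the density of $G$ stays above $e^{-2}-O(\ell/m)\ge1/10$. This verifies the two assumptions.

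Together, the passes use $O(\ell N/(mL))=O(N/K)$ components in expectation. Lastly, we add the remaining $1_G$ to $Q$. By Proposition 3.2, this costs another $O(N/K)$. ∎

### 5.2 Absorbing the remainder

Let $u+1$ be a power of two, with $u\geq3$. The Hamming code $\mathcal C\subseteq\{0,1\}^u$ has $2^u/(u+1)$ words, and the balls of radius one around them partition the cube.

**Lemma 5.2.** *Let $0<M\le1/(16u^6)$. Let $R$ be a random non-negative tensor on $\{0,1\}^u$ such that, for all $t>0$,*

- *$\Pr(R_x<t)\le t$ for $x\in\mathcal C$;*
- *$R_x\le M$ and $\Pr(R_x<t)\le2t/M$ for $x\notin\mathcal C$.*

*Then $\mathbb E\operatorname{rank}_+(R)\le5|\mathcal C|$.*

*Proof.* Put $h=1/u$. Call $y\in\mathcal C$ *good* if $R_y\ge2h$ and every $x$ at distance $s\ge2$ from $y$ has $R_x\ge h(2u^2M)^s$. By a union bound, $y$ fails to be good with probability at most
$$2h+\frac{2h}M\sum_{s\ge2}(2u^3M)^s\le2h+16hu^6M\le\frac3u .$$

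Now fix $R$, and let $V$ be the set of neighbours of good words. Take a vector $v$ in the box $\prod_{x\in V}[0,R_x]$. For each good $y$, let $q_y$ be the rank one tensor with centre $y$, height $h$ and ratios $v_{y\oplus e_i}/h$. It equals $v_x$ at each neighbour $x$ of $y$, and is at most $h(uM)^s$ at distance $s$.

Let $E_x(v)$ be the sum of $q_y(x)$ over the good words $y$ at distance at least two from $x$. At most $u^s$ words lie at distance $s$ from $x$. By the definition of a good word, each contributes at most $R_x/(2u)^s$. Therefore
$$0\le E_x(v)\le\sum_{s\ge2}2^{-s}R_x=R_x/2 .$$
So $v\mapsto(R_x-E_x(v))_{x\in V}$ is a continuous map from the box to itself. By Brouwer's theorem, it has a fixed point.

At the fixed point, $\sum_yq_y$ agrees with $R$ on $V$. At a good word $x$, it is at most $h+R_x/2\le R_x$. At every other point, it is at most $R_x/2$. Hence $R-\sum_yq_y$ is non-negative and vanishes on $V$, and we write it as a sum of point masses.

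We have used at most $2|\mathcal C|$ components, plus $u$ for each word that is not good. The expectation is at most $5|\mathcal C|$. ∎

*Proof of the upper bound in Theorems 1.1 and 1.2.* Let $u+1$ be the power of two in $[L^2,2L^2)$. Split the cube as $\{0,1\}^u\times\{0,1\}^{n-u}$.

For each $x\in\{0,1\}^u\setminus\mathcal C$, apply Proposition 5.1 to the slice $P(x,\cdot)$, which is a tensor on $n-u$ bits. On the slices with $x\in\mathcal C$, put $Q=0$ and $R=P$. This gives $P=Q+R$, with
$$\mathbb E\operatorname{rank}_+(Q)=O(2^u\kappa_{n-u})=O(\kappa_n),\qquad M\le(\log(n-u))^{-13}\le\frac1{16u^6}.$$

By (5), for each $x'\in\{0,1\}^{n-u}$ the slice $R(\cdot,x')$ satisfies the hypotheses of Lemma 5.2. Summing over $x'$ gives $\mathbb E\operatorname{rank}_+(R)\le5N/L^2$. Hence $\mathbb E\operatorname{rank}_+(P)=O(\kappa_n)$.

This holds for all large $n$. So Lemma 3.4 gives $\operatorname{rank}_+(p)=O(\kappa_n)$ with high probability. Since $k_\varepsilon(p)\le\operatorname{rank}_+(p)$, the upper bound in Theorem 1.2 follows for $\varepsilon\le1/\ell$. Section 4 covers the other values of $\varepsilon$. ∎

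## 6 Outlook

The size of a latent class model for a typical distribution is given neither by the parameter count nor by the worst case. The proofs explain why. At moderate precision, a component conveys about $\log n\log\log n$ bits, although it has $n+1$ parameters. The first $\log\log\log n$ digits of each probability must be paid for at this rate, and all later digits together cost less.

Our results are asymptotic. The proofs require very large $n$, and they do not determine a leading constant. Subcubes have sizes that are powers of two, so it is not clear that $\operatorname{rank}_+(p)/\kappa_n$ converges at all. We have also not determined $k_\varepsilon(p)$ for errors between $\varepsilon_0$ and the error of the uniform distribution.

The exact decomposition uses the fact that very small probabilities are rare under the uniform prior. It would be interesting to know how the rank changes under Dirichlet priors whose concentration parameter tends to zero, since these favour the boundary of the simplex. Another natural case is a fixed number of observed variables with growing alphabets, where there is no supply of new coordinates for the packing argument.
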